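# Three Definite Clauses, or Two General Ones, Suffice for Function-Free Hypotheses on Non-Degenerate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muggleton has shown that *Inverse Entailment* (IE) with an enlarged bottom set is complete for hypotheses which consist of one clause and introduce no new predicate. This paper determines how much the number of clauses matters once predicates may be invented. All clauses are function-free, and they need not be range-restricted. The main result is that every definite program with one target predicate is equivalent to three definite clauses with one invented predicate, on all structures whose input relations are non-empty. No new constants, ordering or recoding of the data are used. For an arbitrary clausal theory two clauses suffice, provided also that no data relation occurring positively is full. Both numbers are optimal. With no assumption on the data, the least number of definite clauses is that of the propositional program obtained by erasing all arguments, up to an additive $p+2$ for $p$ input predicates. The extra arity used in the definite case is logarithmic in the number of predicates replaced, and this is shown to be necessary. As an application, single-clause IE is made complete for multi-clause definite hypotheses with invented predicates, under any function-free clausal background theory, with a bottom set of polynomial cardinality when arities are bounded.

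## 1 Introduction

In [11] Muggleton repairs the incompleteness which Yamamoto [14] found in IE [10]. The repair keeps two restrictions: the hypothesis is a single clause, and it must leave the Herbrand base unchanged. Hypotheses made of several clauses which communicate through invented predicates therefore lie outside the theorem. Learning such hypotheses became a central aim of Inductive Logic Programming [4], and the number of clauses became a standard measure of their complexity [12]. Here it is shown that, for function-free hypotheses on non-degenerate data, invention reduces this number to three in the definite case and to two in general.

The closest earlier results are these. Abiteboul [1] reduces Datalog programs to a single recursive rule, without counting the non-recursive rules. Gottlob and Papadimitriou [7] give a product construction which merges a program into an essentially equivalent single rule. They show that one rule and one fact capture polynomial time on ordered structures, given a special data representation and predefined relations. With function symbols, one fact, one binary clause and one goal are computationally universal [5].

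The present results use no function symbols or new constants, leave the data as it is, count every clause, cover non-Horn theories and come with matching lower bounds. Three ingredients are borrowed. Merging rules by means of selector variables is in the spirit of [7]. Coding several predicates into one by tags is the classical treatment of simultaneous induction [9]. The products in the lower bounds are Plotkin's [13].

Section 2 fixes definitions. Section 3 folds a definite program into one clause, and Section 4 derives the bounds on the number of clauses. Section 5 proves the completeness result for IE. Section 6 deals with the arity of invented predicates, and Section 7 discusses the results.

## 2 Preliminaries

### 2.1 Theories and structures

Clauses are function-free and equality-free. A variable may occur in the head of a clause without occurring in its body. A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$.

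Each predicate is either *visible* or *invented*. Background theories and examples use only visible predicates. A *structure* $\mathcal A$ has a non-empty domain and interprets the visible predicates and the constants. Distinct constants may denote the same element.

**Definition 1. Equivalence.** *A structure admits a clausal theory $T$ if the invented predicates can be interpreted over its domain so that $T$ is true. Two theories are equivalent on a class of structures if the same members of the class admit them.*

Let $\overline E$ be the Skolemised negation of a clause $E$. Then $B\cup T\models E$ holds exactly when no model of $B\cup\overline E$ admits $T$.

### 2.2 Definite hypotheses

A *definite hypothesis* is a finite definite program $P$ in which each head predicate is invented or is a fixed visible predicate $g$, the *target*. The *inputs* of $P$ are the visible predicates occurring in its bodies. They may include $g$.

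Given $\mathcal A$, read the inputs from $\mathcal A$ and give the invented predicates their least interpretation. Let $P(\mathcal A)$ be the set of tuples then produced by the clauses with head $g$. Thus $\mathcal A$ admits $P$ exactly when $P(\mathcal A)\subseteq g^{\mathcal A}$. Hypotheses $P,P'$ *agree* on $\mathcal A$ if $P(\mathcal A)=P'(\mathcal A)$. Agreement implies equivalence.

The *skeleton* $P^\circ$ is the propositional hypothesis obtained by erasing all arguments.

*Remark 1.* **Skeleton derivations.**

(a) If $P(\mathcal A)\neq\emptyset$, then $P^\circ$ derives $g$ from the inputs which are non-empty in $\mathcal A$.

(b) Suppose that all constants of $P$ denote $a$, and that $P^\circ$ derives $g$ from the inputs true of $(a,\dots,a)$. Then $(a,\dots,a)\in P(\mathcal A)$.

**Proof.** For (a), erase the arguments in a derivation. For (b), substitute $a$ for every variable.

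## 3 Folding a hypothesis into one clause

Let $P=\{C_1,\dots,C_n\}$, with $n\ge1$, be a definite hypothesis whose clauses share no variables. In its heads write a new predicate $q_1$ for $g$. Choose any set of visible predicates and call them *copied*.

Let $q_0$ be equality, and let $q_2,\dots,q_{N-1}$ list the invented and the copied predicates. Let $k\ge2$ bound the arities of all the $q_i$, and put $\ell=\lceil\log_2N\rceil$. Let $\mathrm{code}_i(a,b)$ be the $\ell$-digit binary expansion of $i$, written with $a$ for 0 and $b$ for 1.

**Definition 2. Bracket.** *Let $U$ be a new predicate of arity $2+\ell+k$. For terms $a,b$ and an atom $q_i(\bar y)$,*
$$[a,b\mid q_i(\bar y)]\;=\;U(a,\,b,\,\mathrm{code}_i(a,b),\,\bar y,\,a,\dots,a).$$
*The bracket is trivial if $a=b$.*

A bracket is an ordinary $U$-atom, even when an equation is written inside it. Its intended meaning is "$a=b$ or $q_i(\bar y)$".

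To make this precise, let $J$ expand a structure by interpreting $q_1$ and the invented predicates. Let $U_J$ consist of the tuples $(a,b,\bar t,\bar x)$ such that either $a=b$, or for some $i$ we have $\bar t=\mathrm{code}_i(a,b)$ and $q_i$ holds in $J$ of the initial entries of $\bar x$. The codes are distinct when $a\ne b$. Hence, under $U_J$,
$$[a,b\mid\alpha]\text{ is true}\iff a=b\text{ or }\alpha\text{ is true in }J.\tag{1}$$

Take new variables $u,v,t_1,\dots,t_\ell,x_1,\dots,x_k,s_1,\dots,s_n$, and write $s_0$ for $u$. Suppose $C_j$ has head $q_i(y_1,\dots,y_r)$. For each uncopied input atom $R(\bar z)$ in its body take distinct new variables $\bar w$, and let $W_j$ be the set of the resulting atoms $R(\bar w)$. The set $D_j$ of *conditions* of $C_j$ consists of:

- the $\ell$ equations $\bar t=\mathrm{code}_i(u,v)$;
- the equations $x_1=y_1,\dots,x_r=y_r$;
- the equations $\bar w=\bar z$ for each uncopied input atom;
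- the remaining body atoms of $C_j$.

**Definition 3. Folded clause.** *The clause $H_P$ has head $U(u,v,\bar t,\bar x)$. Its body consists of the atoms of $W_1,\dots,W_n$, the chain brackets*
$$[s_{j-1},s_j\mid\alpha]\qquad(1\le j\le n,\ \alpha\in D_j),$$
*and the end brackets*
$$[t_1,u\mid s_n=v],\ \dots,\ [t_\ell,u\mid s_n=v],\ [x_1,x_2\mid s_n=v].$$
*The library $L_0$ consists of the unit clause $U(u,u,\bar t,\bar x)\leftarrow$ and, for each copied predicate $R$, the clause $[u,v\mid R(\bar y)]\leftarrow R(\bar y)$.*

The idea is that a chain from $u$ to a different element $v$ must change value somewhere, and a change at link $j$ enforces the conditions of $C_j$. The end brackets release the chain when the head states a true equation. This lets $H_P$ derive the facts about equality which its own body needs.

**Lemma 1. Soundness of folding.** *If $J$ is a model of $P$, then $U_J$ satisfies $L_0$ and $H_P$.*

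**Proof.** For $L_0$ this is immediate. Take an assignment which makes the body of $H_P$ true. The head is true if $u=v$. It is also true if $t_1=\dots=t_\ell=u$ and $x_1=x_2$, since then $\bar t=\mathrm{code}_0(u,v)$.

In every other case some end bracket is non-trivial, so (1) gives $s_n=v\ne s_0$. Hence $s_{j-1}\ne s_j$ for some $j$, and by (1) all of $D_j$ is true. Together with $W_j$ this makes the body of $C_j$ true, and so its head $q_i(\bar y)$ is true. The equations for $\bar t$ and $\bar x$ in $D_j$ now put $(u,v,\bar t,\bar x)$ in $U_J$.

**Lemma 2. Exactness of folding.** *Let every uncopied input of $P$ be non-empty in $\mathcal A$, and let $J$ be the least model of $P$ over $\mathcal A$. Then (1) holds in the least model of $L_0\cup\{H_P\}$ over $\mathcal A$.*

**Proof.** By Lemma 1 the least interpretation of $U$ is contained in $U_J$. This gives one direction of (1). For the other, $L_0$ derives all trivial brackets and all brackets of true copied atoms. Two cases remain.

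*True equations.* Instantiate the head of $H_P$ to $[a,b\mid c=c]$ and give every $s_j$ the value $a$. Make all the $W_j$ true. This is possible because their predicates are non-empty and their variables are distinct. Every bracket in the body is now trivial, so the head is derived.

*Derived atoms.* Use induction on the derivation in $P$. Suppose $\alpha$ is obtained by the instance $C_j\theta$. Instantiate the head of $H_P$ to $[a,b\mid\alpha]$. Give $s_h$ the value $a$ for $h<j$ and the value $b$ for $h\ge j$. Assign the variables of $C_j$ by $\theta$, and those of $W_j$ according to the equations $\bar w=\bar z$. Make the other $W_h$ true as before, and assign the remaining variables arbitrarily.

The atoms of $W_j$ are true, and the chain brackets at links other than $j$ are trivial. Each bracket at link $j$ contains a true equation, a true copied atom or an atom derived earlier. Each end bracket contains the true equation $b=b$. The whole body is therefore derivable, and so is the head. This completes the proof.

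It remains to recover $g$ from $U$. The difficulty is that a definite clause cannot ask for two different elements. The skeleton deals with the case in which all the elements at hand coincide.

**Definition 4. Lifting.** *Let $S$ be a propositional hypothesis with target $g$ whose inputs are among those of $P$. The program $S^*$ replaces each clause $h\leftarrow h_1,\dots,h_d,R_1,\dots,R_f$ of $S$, where the $h_i$ are invented and the $R_i$ are inputs, by*
$$h^*\leftarrow h_1(z,\bar x),\dots,h_d(z,\bar x),\ R_1(\bar w_1),\dots,R_f(\bar w_f),\ \{[z,e\mid q_1(\bar x)]\}_e .$$
*Here $\bar x$ has the arity of $g$, all the variables are distinct, and $e$ ranges over $\bar x,\bar w_1,\dots,\bar w_f$ and the constants of $P$. The head $h^*$ is $g(\bar x)$ if $h=g$, and $h(z,\bar x)$ otherwise.*

**Lemma 3. Recovering the target.** *Suppose that $[a,b\mid q_1(\bar c)]$ holds exactly when $a=b$ or $\bar c\in P(\mathcal A)$. Suppose also that $P^\circ$ derives $g$ from every set of inputs from which $S$ does. Then $S^*$ derives $g(\bar c)$ only for $\bar c\in P(\mathcal A)$. It does so for all such $\bar c$ if $S$ derives $g$ from the inputs non-empty in $\mathcal A$.*

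**Proof.** Assume that $S^*$ derives $g(\bar c)$ with $\bar c\notin P(\mathcal A)$. Throughout the derivation $\bar x$ has the value $\bar c$ and $z$ has a single value $a$. All brackets used must be trivial. So $\bar c=(a,\dots,a)$, all constants of $P$ denote $a$, and each input atom used has the form $R(a,\dots,a)$. Hence $S$, and therefore $P^\circ$, derives $g$ from the inputs true of $(a,\dots,a)$. Remark 1(b) gives $\bar c\in P(\mathcal A)$, a contradiction.

If $\bar c\in P(\mathcal A)$, then every bracket containing $q_1(\bar c)$ is true. A derivation in $S$ from non-empty inputs then lifts to $S^*$, with any value of $z$.

## 4 The number of clauses

### 4.1 Definite hypotheses

**Theorem 1. Three definite clauses.** *Let $P$ be a definite hypothesis with $m$ invented predicates. Let $k\ge2$ bound their arities and that of the target. There is a definite hypothesis with at most three clauses which agrees with $P$ on every structure where the inputs of $P$ are non-empty. It has no new constants and at most one invented predicate, of arity $k+2+\lceil\log_2(m+2)\rceil$. It can be computed in polynomial time.*

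**Proof.** Let $R_1,\dots,R_p$ be the inputs. If $P^\circ$ does not derive $g$ from all of them together, the empty hypothesis will do, by Remark 1(a).

Otherwise copy no predicate, so that $L_0$ is one unit clause. Take $S=\{g\leftarrow R_1,\dots,R_p\}$. By Lemmas 2 and 3 the three clauses $L_0\cup\{H_P\}\cup S^*$ agree with $P$ wherever the inputs are non-empty.

Two of the three clauses depend only on the vocabulary of $P$. The third has $O(|P|+n\ell)$ literals, where $|P|$ counts symbol occurrences.

*Example 1.* **Odd numbers with an invented predicate.** Let $P$ be
$$\begin{aligned}
ev(0)&\leftarrow\\
ev(y_3)&\leftarrow ev(y_1),succ(y_1,y_2),succ(y_2,y_3)\\
odd(y_5)&\leftarrow ev(y_4),succ(y_4,y_5).
\end{aligned}$$
Here $q_1$ stands for $odd$ and $q_2=ev$. A bracket with several conditions abbreviates one bracket for each. The three clauses are
$$\begin{aligned}
U(u,u,t_1,t_2,x_1,x_2)\leftarrow{}&\\
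U(u,v,t_1,t_2,x_1,x_2)\leftarrow{}& succ(w_1,w_2),succ(w_3,w_4),succ(w_5,w_6),\\
&[u,s_1\mid t_1{=}v,\,t_2{=}u,\,x_1{=}0],\\
&[s_1,s_2\mid t_1{=}v,\,t_2{=}u,\,x_1{=}y_3,\,ev(y_1),\,w_1{=}y_1,\,w_2{=}y_2,\,w_3{=}y_2,\,w_4{=}y_3],\\
&[s_2,s_3\mid t_1{=}u,\,t_2{=}v,\,x_1{=}y_5,\,ev(y_4),\,w_5{=}y_4,\,w_6{=}y_5],\\
&[t_1,u\mid s_3{=}v],[t_2,u\mid s_3{=}v],[x_1,x_2\mid s_3{=}v]\\
odd(x)\leftarrow{}& succ(w,w'),[z,x\mid q_1(x)],[z,w\mid q_1(x)],[z,w'\mid q_1(x)],[z,0\mid q_1(x)].
\end{aligned}$$

**Corollary 1. Graph properties.** *Every property of directed graphs defined by a constant-free definite hypothesis with a nullary target is defined, on all graphs, by at most three definite clauses.*

**Proof.** If $P^\circ$ derives $g$ from no inputs, the clause $g\leftarrow$ suffices, by Remark 1(b). Otherwise both $P$ and the hypothesis of Theorem 1 reject all graphs without edges.

For structures with empty relations, let $r(P)$ be the least number of clauses in a definite hypothesis which has no new constants and agrees with $P$ on all structures. Let $r(P^\circ)$ be the corresponding number among propositional hypotheses.

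**Theorem 2. The number of clauses is propositional.** *If the definite hypothesis $P$ has $p$ inputs, then*
$$r(P^\circ)\le r(P)\le r(P^\circ)+p+2.$$

**Proof.** If $P'$ agrees with $P$ on all one-element structures, then their skeletons agree. This gives the first inequality.

For the second, let $S$ be a smallest propositional hypothesis agreeing with $P^\circ$. Its inputs are among those of $P$, since a clause using any other input could be deleted. Copy all $p$ inputs, so that $L_0$ has $p+1$ clauses and Lemma 2 applies to every structure. By Lemma 3 and Remark 1(a), $L_0\cup\{H_P\}\cup S^*$ agrees with $P$ everywhere.

The term $p$ cannot be dropped. Let $P$ consist of $g\leftarrow R_0(x,x)$ and the clauses $g\leftarrow R_0(x,y),R_i(x)$ for $1\le i<p$. Then $r(P^\circ)=1$. The facts $R_0(a,b),R_i(a)$ yield $g$, while $R_0(a,b)$ alone does not. So any agreeing hypothesis has, for each $i\ge1$, a clause containing $R_i$ and no other $R_j$ with $j\ge1$. Hence $r(P)\ge p-1$.

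### 4.2 Arbitrary clausal theories

A structure is *non-degenerate* for a theory $T$ if every visible predicate occurring negatively in $T$ is non-empty, and every visible predicate occurring positively has a non-empty complement.

**Theorem 3. Two general clauses.** *Every clausal theory $T$ is equivalent, on the structures non-degenerate for it, to a theory of at most two clauses. This theory has no new constants and at most one invented predicate, which occurs only positively in one clause and only negatively in the other. It can be computed in polynomial time.*

**Proof.** Let $T=\{C_1,\dots,C_n\}$, with no shared variables. Let $q_0$ be equality and let $q_1,\dots,q_m$ be the invented predicates. Delete the visible literals from $T$ and erase all arguments. If the resulting propositional theory is satisfiable, then every structure admits $T$, with each $q_i$ full or empty, and the empty theory will do. So assume that it is unsatisfiable.

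*Two distinct values.* Form a clause $V$ with one literal for each visible predicate and each sign with which it occurs in $T$, using distinct new variables throughout. Let $\bar w=(w_1,\dots,w_d)$ list a further new variable $w_1$, the variables of $V$ and the constants of $T$. Call a list of $d$ terms a *block*, and put
$$\mathbf 1=\bar w,\qquad\mathbf 0=(w_1,\dots,w_1).$$

In a structure which admits $T$, every assignment falsifying $V$ has $\mathbf 0\ne\mathbf 1$. For otherwise all of $\bar w$ denotes one element $a$. Substituting $a$ for every variable of $T$ then falsifies all its visible literals, so the propositional theory above is satisfiable.

*The two clauses.* A *record* is a list $(a,b,\bar t,\bar x)$. Here $a,b$ are blocks, $\bar t$ consists of $\lceil\log_2(m+1)\rceil$ blocks, and $\bar x$ is as long as the largest arity of a $q_i$. The record is *trivial* if $a=b$. Put
$$\langle a,b\mid q_i(\bar y)\rangle=(a,\,b,\,\mathrm{code}_i(\mathbf 0,\mathbf 1),\,\bar y,\,w_1,\dots,w_1).$$
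For a block $y$ and a record $z$ write $U_y(z)$ for $U(\bar w,y,z)$. An equation between lists stands for the set of equations between their entries.

Let $y$ and $z$ consist of distinct new variables, and let $z'$ be a most general trivial record in further new variables. The first clause is
$$C^-\;=\;V\vee\neg U_{\mathbf 0}(z)\vee\neg U_y(z)\vee\neg U_y(z').$$

For each $C_j$ form a set of literals $W_j$ and a set of conditions $D_j$, using new variables each time.

- For a visible literal $\pm R(\bar e)$, put $\pm R(\bar v)$ in $W_j$ and $\bar v=\bar e$ in $D_j$.
- For a positive invented literal $\alpha$, put $U_{y_\alpha}(z_\alpha)$ in $W_j$. Put $y_\alpha=\mathbf 1$ and $z_\alpha=\langle\mathbf 0,\mathbf 1\mid\alpha\rangle$ in $D_j$.
- For a negative invented literal $\neg\alpha$, put $\alpha$ in $D_j$.

Take blocks $y_0,s_1,\dots,s_n$ and a record $z_0=(a,b,\bar t,\bar x)$, all consisting of new variables, and write $s_0$ for $\mathbf 0$. Let $D_0$ consist of the equations $y_0=\mathbf 1$, $\bar t=\mathrm{code}_0(\mathbf 0,\mathbf 1)$ and $x_1=x_2$. Write $\hat e$ for the block $(e,\dots,e)$. The second clause $C^+$ is the disjunction of $V$, the literal $U_{y_0}(z_0)$, all the literals of $W_1,\dots,W_n$, and

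- the *chain literals* $U_{\mathbf 0}\langle s_{j-1},s_j\mid\alpha\rangle$, for $1\le j\le n$ and $\alpha\in D_j$;
- the *end literals* $U_{\mathbf 0}\langle\hat e,\hat e'\mid\alpha\rangle$, for each equation $e=e'$ in $D_0$ and each equation $\alpha$ in $s_n=\mathbf 1$.

*A model of $T$ gives a model of the two clauses.* Only values of $\bar w$ which falsify $V$ matter, and for these $\mathbf 0\ne\mathbf 1$. Call a record *true* if it is trivial, or if its code names some $q_i$ which holds of the initial entries of $\bar x$. For $y\ne\mathbf 0$ let $U_y$ hold of exactly the true records. Let $U_{\mathbf 0}$ hold of exactly the other records.

The clause $C^-$ is satisfied by its last literal if $y=\mathbf 0$, and by one of the two preceding literals otherwise.

Assume that an assignment falsifies $C^+$. Then the records in all chain and end literals are true. Since $U_{y_0}(z_0)$ is false, some equation of $D_0$ fails. The end literals therefore give $s_n=\mathbf 1\ne s_0$. So some link $j$ of the chain is non-trivial, and all of $D_j$ holds. All of $W_j$ is false, and hence every literal of $C_j$ is false. This contradicts $T$.

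*A model of the two clauses gives a model of $T$.* By non-degeneracy fix a value of $\bar w$ which falsifies $V$. Taking $y=\mathbf 0$ and $z=z'$ in $C^-$ shows that
$$U_{\mathbf 0}\text{ is false of every trivial record.}\tag{2}$$
It follows that any $W_j$ can be made false. Use non-degeneracy for its visible literals and (2) for the others.

Instantiate $C^+$ with every $W_j$ false, every $s_j=\mathbf 0$, $y_0=\mathbf 1$ and $z_0=\langle a,b\mid c=c\rangle$. All of $D_0$ holds, so all chain and end records are trivial. By (2) the only literal which can be true is $U_{y_0}(z_0)$. Hence
$$U_{\mathbf 1}\langle a,b\mid c=c\rangle\text{ holds for all }a,b,c.\tag{3}$$
In particular $U_{\mathbf 1}$ holds of some trivial record. Taking this for $z'$, with $y=\mathbf 1$, the clause $C^-$ gives
$$U_{\mathbf 1}(z)\text{ implies }\neg U_{\mathbf 0}(z).\tag{4}$$

Declare an invented atom $\alpha$ true when $U_{\mathbf 1}\langle\mathbf 0,\mathbf 1\mid\alpha\rangle$ holds. Assume that some assignment then falsifies $C_j$. Extend it so that the equations of $D_j$ hold. This makes $W_j$ false. Make the other $W_h$ false, and make $U_{y_0}(z_0)$ false by (2). Put $s_h=\mathbf 0$ for $h<j$ and $s_h=\mathbf 1$ for $h\ge j$.

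The chain literals at links other than $j$ are false by (2). The predicate $U_{\mathbf 1}$ holds of each record at link $j$, by (3) or by the declaration above. It holds of each end record by (3). These literals are therefore false by (4). So $C^+$ is false, a contradiction. This completes the proof.

Theorem 3 says that admitting $T$ is a colouring problem. Colour the tuples red or blue according to $U$, while avoiding one red pattern and one blue pattern. Colouring problems with finitely many forbidden patterns are known to represent all of NP [6, 8]. It follows that two patterns are enough.

**Corollary 2. Two clauses represent NP.** *Every problem in NP is equivalent, under polynomial-time reductions, to deciding whether a finite structure admits a fixed theory of the form given in Theorem 3.*

**Proof.** Feder and Vardi [6] prove that every problem in NP is polynomial-time equivalent to one in monotone SNP without inequality. Such a problem asks whether a finite structure admits a fixed constant-free theory whose visible predicates, all of positive arity, occur only negatively.

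Add $\neg dom(x)$ to each clause for each of its variables $x$, where $dom$ is a new visible predicate, and apply Theorem 3. An original instance becomes non-degenerate if its elements are put in $dom$ and one further element is added, on which all the other relations hold. Conversely, a degenerate structure satisfies $V$ and so admits both clauses. A non-degenerate structure is decided by its restriction to $dom$.

**Theorem 4. Optimality.** *Three cannot be replaced by two in Theorem 1, nor two by one in Theorem 3, even on finite directed graphs.*

**Proof.** Let $P$ derive a nullary $g$ when there is a closed walk of length 2, 3 or 5. Consider structures in which $g$ is false, and assume that two definite clauses agree with $P$. One has head $g$. If the other has an invented head, it can fire only if its body has no invented atom, and it can then be removed by unfolding. This leaves at most two clauses, with no invented predicates.

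Two of the directed cycles of lengths 2, 3 and 5 therefore satisfy the same body. So does their direct product. But this is a cycle of length 6, 10 or 15, which $P$ rejects.

Next let $T$ forbid closed walks of lengths 2 and 3. A single clause containing an invented predicate is admitted by every structure. A clause without one which is false in the cycles of lengths 2 and 3 is false in their product, although the product admits $T$.

## 5 Completeness

Let $B$ be any clausal theory and $E$ a clause such that $F=B\cup\overline E$ is satisfiable. Suppose that $F$ has $c$ constants and $p$ predicates, including the target $g$. Reserve $m$ invented predicates, and let $k\ge2$ bound all arities.

Copy all $p$ visible predicates. Take two new constants $c_0,c_1$, let $K$ consist of these and the constants of $F$, and put
$$L=L_0\cup\{\,g(\bar x)\leftarrow[c_0,c_1\mid q_1(\bar x)]\,\}.$$
The $p+2$ clauses of $L$ do not depend on the hypothesis. The two constants remove the need for any non-degeneracy assumption.

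Let $M$ be a Herbrand model of $F$ over $K$. When $B$ is Horn the least model may be used, as in [11]. Regard the invented predicates as empty in $M$, and interpret $q_1$ as $g$.

**Definition 5. Bottom set for predicate invention.** *The ground clause $\mathrm{BOT}(M)$ has one literal for each bracket $[a,b\mid\alpha]$ over $K$. The literal is negative if $a=b$ or $\alpha$ is true in $M$, and positive otherwise.*

**Theorem 5. Completeness with predicate invention.** *$\mathrm{BOT}(M)$ has at most $(p+m+2)(c+2)^{k+2}$ literals. Let $P$ be any non-empty definite hypothesis over the symbols of $B$ and $E$ and the reserved predicates. Then:*

1. *$B\cup P\models E$ if and only if $B\cup L\cup\{H_P\}\models E$.*
2. *$H_P$ subsumes $\mathrm{BOT}(M)$ if and only if some clause of $P$ is false in $M$.*

*In particular, if $B\cup P\models E$ then the single clause $H_P$ subsumes $\mathrm{BOT}(M)$.*

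**Proof.** A bracket is determined by one of $p+m+2$ predicates and at most $k+2$ members of $K$. This gives the bound.

In a Herbrand structure over $K$ the constants $c_0,c_1$ are distinct. By Lemma 2, $L\cup\{H_P\}$ agrees with $P$ on all such structures. Herbrand's theorem now gives part 1.

For part 2, suppose $C_j\theta$ is false in $M$. Instantiate $H_P$ as in the last case of Lemma 2, with $a=c_0$ and $b=c_1$. The head is a non-trivial bracket of a false atom. Each body bracket is trivial or contains a true atom. So this instance is contained in $\mathrm{BOT}(M)$.

Conversely, suppose $M$ is a model of $P$. By Lemma 1, $U_M$ satisfies $H_P$. By (1) it falsifies every literal of $\mathrm{BOT}(M)$. So $H_P$ does not subsume $\mathrm{BOT}(M)$.

Finally, if $B\cup P\models E$ then $M$ is not a model of $P$, and part 2 applies. This completes the proof.

By part 2 the test on $H_P$ is exactly as selective as asking whether some clause of $P$ passes the test of [11] against $M$. As in [11], passing it is necessary for correctness but not sufficient.

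## 6 The arity of invented predicates

In the lower bounds of this section the target is nullary and false in the structures considered, and there are no constants. The first result shows that the term $\log_2m$ in Theorem 1 is asymptotically exact.

**Theorem 6. Logarithmic arity is necessary.** *For every $m$ there is a definite hypothesis $P$ with $m$ monadic invented predicates and the following property. If a definite hypothesis $P'$ has $r$ clauses and invented predicates of arity at most $a$, where $a\ge1$, and agrees with $P$ on all finite structures with non-empty inputs, then $ra2^a\ge m$.*

**Proof.** The inputs are unary $S_i,T_i$ and binary $E_i$, for $1\le i\le m$. The hypothesis $P$ derives $g$ when, for every $i$, there is an $E_i$-path from $S_i$ to $T_i$. It uses one reachability predicate for each $i$.

Let $\mathcal N_i$ have domain $\{0,1\}$, with $S_i=\{0\}$, $T_i=\{1\}$, $E_i$ equality and all other inputs full. Then $P'$ does not derive $g$ in $\mathcal N_i$.

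Assume $ra2^a<m$. The invented head predicates of $P'$ have at most $r2^a$ atoms over $\{0,1\}$. Start with $I=\{1,\dots,m\}$. Whenever one of these atoms is underivable in $\mathcal N_i$ for at least one and at most $a$ indices $i\in I$, delete those indices. Each atom causes at most one deletion. The process therefore ends with a non-empty $I$ such that each atom is underivable for no index in $I$ or for more than $a$ of them.

Let $\mathcal A$ consist of disjoint paths, one for each $i\in I$. Path $i$ has $E_i$-edges and runs from the sole element of $S_i$ to the sole element of $T_i$. Each path has more edges than any body of $P'$ has atoms. The inputs with indices outside $I$ are full. Then $P'$ derives $g$ in $\mathcal A$.

A *cut* chooses one edge on each path. It defines a map $f$ sending the vertices before the chosen edges to 0 and those after them to 1. For $i\in I$, this map sends every fact of $\mathcal A$, except the chosen edge of path $i$, to a fact of $\mathcal N_i$.

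We claim that for every invented atom $\alpha$ derived in $\mathcal A$, every cut $f$ and every $i\in I$, the atom $f\alpha$ is derivable in $\mathcal N_i$. Use induction on derivations, and consider the clause instance which produces $\alpha$. On each path containing no argument of $\alpha$, move the chosen edge to one which this instance does not use. This leaves $f\alpha$ unchanged.

For each such path $i$, the image of the body is true in $\mathcal N_i$, by the induction hypothesis for the new cut. So $f\alpha$ is derivable there. At most $a$ paths contain an argument of $\alpha$. Thus $f\alpha$ is underivable for at most $a$ indices in $I$, and hence for none. This proves the claim.

Finally choose a cut avoiding all edges used by the instance which produces $g$. By the claim, $g$ is derived in $\mathcal N_i$ for $i\in I$. This contradiction completes the proof.

For hypotheses which have no invented predicates of their own there is a sharp threshold between arities two and three.

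**Theorem 7. The arity threshold.**

1. *Every definite hypothesis without invented predicates agrees, wherever its inputs are non-empty, with one having at most three clauses and at most one invented predicate, of arity three.*
2. *For every $n$ there is an $n$-clause definite hypothesis, with one ternary input and no invented predicates, such that every definite hypothesis with invented predicates of arity at most two which agrees with it on finite structures with non-empty input has at least $n$ clauses.*

**Proof.** *Part 1.* Take the unit clauses $mem(x,y,x)\leftarrow$ and $mem(x,y,y)\leftarrow$. The next step is a form of the classical fact that operations preserving this relation are essentially unary (see [2]).

For a $3\times3$ array of variables $w_{ij}$, take the atoms $mem(w_{ij},w_{i'j'},w_{ij'})$ for all $i\ne i'$ and $j\ne j'$. They hold if all rows are constant, and they hold if all columns are constant. Conversely, suppose they hold and $w_{ij}\ne w_{ij'}$. Then $w_{ij'}=w_{i'j'}$ for every $i'$. In a non-constant row each entry differs from some other entry, so one such row makes all columns constant. With its other five variables existentially quantified, the conjunction therefore says exactly
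$$w_{11}=w_{12}\ \text{ or }\ w_{23}=w_{33}.$$
It can thus replace any bracket which contains an equation.

If Theorem 1 returns the empty hypothesis there is nothing to prove. Otherwise take its clause $S^*$. Replace each bracket $[z,e\mid q_1(\bar x)]$ by a copy of the atoms $W_j$ and the chain brackets of $H_P$. In this copy put $s_0=z$ and $s_n=e$, keep $\bar x$, rename the other variables and omit the equations for $\bar t$.

All the remaining conditions are equations, so $mem$ expresses the copy. By the chain argument of Lemmas 1 and 2, the copy is satisfiable exactly when $z=e$ or $\bar x\in P(\mathcal A)$. Lemma 3 now applies.

*Part 2.* Take distinct odd primes $\pi_1,\dots,\pi_n$. Let $\mathcal A_i$ consist of the integers modulo $\pi_i$, with $R=\{(x,x+d,x+2d):d\ne0\}$. A homomorphism $f$ from $\mathcal A_i$ to $\mathcal A_j$ has a constant non-zero difference $f(x+1)-f(x)$, which forces $i=j$. Let the $i$th clause of $P$ derive $g$ when $\mathcal A_i$ has a homomorphism into the structure.

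Let $\mathcal K$ be the class of finite structures which $P$ rejects, in which $R$ is non-empty and every triple of $R$ has three distinct entries. It contains $\mathcal A_i\times\mathcal A_j$ whenever $i\ne j$.

The class $\mathcal K$ is closed under gluing two members along at most two elements. Indeed, any two elements of $\mathcal A_i$ lie in a triple, so an image of $\mathcal A_i$ lies on one side of the gluing. Its triples have three distinct entries, so they belong to that side too.

Let $P'$ agree with $P$ and have invented predicates of arity at most two. The *form* of a ground atom with invented or target predicate consists of that predicate and, if it is binary, whether its arguments are equal. Call a form *cheap* if $P'$ derives an atom of that form in some member of $\mathcal K$. The form of $g$ is not cheap. Since $P'$ derives $g$ in $\mathcal A_i$, some clause $C_i$ fires there with a head which is not cheap, although all its invented body atoms are cheap.

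Assume $C_i=C_j$ with $i\ne j$, and pair the two substitutions to obtain an instance over $\mathcal A_i\times\mathcal A_j$. Its input atoms are true. Each of its other atoms has the form of one of its two components. This is where the bound of two on arity is used. So its invented body atoms are cheap and its head is not.

For each invented body atom, glue on along its arguments a member of $\mathcal K$ which derives it. The resulting structure lies in $\mathcal K$ and derives the head, which is therefore cheap. This is a contradiction, so $C_1,\dots,C_n$ are distinct.

## 7 Discussion

The completeness theorem of [11] concerns a single clause over a fixed Herbrand base. Theorem 5 shows that, for function-free definite hypotheses with one target, this form already covers any number of clauses and invented predicates. It is enough to add a library which depends only on the vocabulary. For bounded arity the bottom set stays polynomial, and the hypothesis grows only polynomially. These are statements about representation, and no faster search procedure is claimed.

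The results also limit the use of clause count as a measure of simplicity when clause length is unbounded. By Corollary 1, a finite sample of directed graphs is fitted by three constant-free definite clauses exactly when no positive example has a homomorphism into a negative one. This condition is in coNP, whereas fitting with one such clause is coNEXPTIME-complete [3]. By Theorem 2, the number of clauses measures only the propositional skeleton, up to a term fixed by the vocabulary. By Theorem 7, it regains its meaning when invented predicates are at most dyadic, as they are in [12].

The lower bound in Theorem 7 uses a ternary input. It remains open whether a bounded number of clauses with dyadic invented predicates can express every non-recursive definite hypothesis over a single binary input.
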